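\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}

\newcommand{\R}{\mathbb{R}}
\newcommand{\osL}{\operatorname{osL}}
\newcommand{\slope}{\operatorname{slope}}
\newcommand{\WP}[2]{\llbracket #1,#2\rrbracket}
\newcommand{\mzr}[1]{\lceil #1\rceil}
\newcommand{\fH}{f_{\mathrm{H}}}
\newcommand{\fFR}{f_{\mathrm{FR}}}

\title{Non-Euclidean Contraction of Continuous-Time\\ Neural Networks: An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stability and robustness of a continuous-time neural network can be certified by one number, its one-sided Lipschitz constant. Davydov, Proskurnikov, and Bullo computed this constant exactly in diagonally weighted $\ell_1$ and $\ell_\infty$ norms, for activation functions with common finite extreme slopes. They treated Hopfield networks, and firing-rate networks with invertible synaptic matrix. Their proof uses Clarke's generalized Jacobian, Lumer's equality, and the maximization of logarithmic norms over matrix polytopes.

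This paper proves the same four formulas, together with the optimal weights, without these tools. A telescoping sum shows that only displacements along vertices of the unit ball need to be tested, and the formulas then follow by choosing signs. The argument also shows that invertibility is unnecessary in the $\ell_\infty$ firing-rate case. In that case and in the $\ell_1$ Hopfield case, it gives the exact constant for slopes that are bounded below but not above.
\end{abstract}

\section{Introduction}

\textbf{Motivation.}
Hopfield networks~\cite{Hop} and firing-rate networks serve as models of neural circuits, and their equilibria define implicit models in machine learning~\cite{JDPB}. In both settings one wants trajectories to forget their initial conditions at a known rate. Contraction theory~\cite{LS,DJB} provides such a rate whenever the one-sided Lipschitz constant of the vector field is negative.

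The main result of Davydov, Proskurnikov, and Bullo~\cite[Theorems~18, 20, 21, 22]{DPB} is the exact value of this constant for both models in diagonally weighted $\ell_1$ and $\ell_\infty$ norms, along with a description of the best weights. Their hypothesis on the activations concerns difference quotients, and so does their conclusion. The proof, however, passes to Jacobians, which requires nonsmooth analysis. We work with difference quotients throughout.

\textbf{Literature review.}
Fang and Kincaid~\cite{FK} applied logarithmic norms to Hopfield networks with smooth activations. Qiao, Peng, and Xu~\cite{QPX} obtained sufficient conditions from a derivative-free $\ell_1$ test. Jafarpour et al.~\cite[Theorem~4]{JDPB} treated the $\ell_\infty$ firing-rate case for slopes in $[0,1]$. Weak pairings, and contraction criteria for continuous vector fields, are developed in~\cite{DJB}, and~\cite{Bullo} is a textbook account. More recently, Kuang and Lin~\cite{KL} described Lipschitz, weakly contracting vector fields in $\ell_1$ and $\ell_\infty$ by means of Jacobians, and Gokhale et al.~\cite{GPKB} gave matrix inequalities for Euclidean norms.

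Our key lemma has two close antecedents. For linear systems, it is classical that a polyhedral Lyapunov function can be checked at the vertices of its unit ball; see~\cite[Chapter~4]{BM} and~\cite[Proposition~3]{KF}. For $C^1$ systems, Duvall and Sontag~\cite[Theorem~3]{DS} characterize nonexpansiveness by testing the Jacobian against supporting hyperplanes. Lemma~\ref{lem:vertex} below is a version of these tests for finite increments of a continuous map.

\textbf{Contributions.}
First, we give a short proof of all statements in the four theorems just cited, which we collect in Theorem~\ref{thm:main}. It holds for every weak pairing allowed in~\cite{DPB} and uses no result of that paper. The Perron--Frobenius theorem enters only in the statements that mention dominant eigenvectors.

Second, the proof gives two improvements. The $\ell_\infty$ firing-rate formula is exact for singular synaptic matrices, for which \cite[Remark~23]{DPB} gives an upper bound. Also, the sufficient condition for unbounded slopes in~\cite[Theorem~24]{DPB} follows from an exact formula, Corollary~\ref{cor:unbounded}.

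\textbf{Notation.}
The standard basis of $\R^n$ is $e_1,\dots,e_n$, and inequalities between vectors are entrywise. For $\eta\in\R^n_{>0}$, we write $[\eta]=\operatorname{diag}(\eta)$ and
\[
\|x\|_{1,[\eta]}=\sum_i\eta_i|x_i|,\qquad
\|x\|_{\infty,[\eta]^{-1}}=\max_i |x_i|/\eta_i .
\]
For a square matrix $M$, the largest real part of an eigenvalue is $\alpha(M)$, and the diagonal part is $I_n\circ M$. The Metzler majorant $\mzr{M}$ is obtained by replacing each off-diagonal entry with its absolute value. A matrix is Metzler if $M=\mzr{M}$.

\section{Preview of the result and advantages of a direct proof}

We study the Hopfield and firing-rate networks
\begin{align}
\dot x&=-Cx+A\Phi(x)+u=:\fH(x),\label{eq:H}\\
\dot x&=-Cx+\Phi(Ax+u)=:\fFR(x),\label{eq:FR}
\end{align}
where $C=\operatorname{diag}(c_1,\dots,c_n)$ is real, $A\in\R^{n\times n}$, $u\in\R^n$, and $\Phi(x)=(\phi_1(x_1),\dots,\phi_n(x_n))$. The following special case is \cite[Proposition~1]{DPB} without its smoothness assumption.

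\begin{proposition}\label{prop:preview}
Suppose that $C=I_n$, that all difference quotients of the $\phi_i$ lie in $[0,1]$, and that $\mzr{A}$ is irreducible with $\alpha(\mzr{A})<1$. Let $w_A$ and $v_A$ be positive left and right dominant eigenvectors of $\mzr{A}$, and put $c=1-\max\{\alpha(\mzr{A}),0\}$. Then
\[
\|x(t)-y(t)\|\le e^{-ct}\|x(0)-y(0)\|,\qquad t\ge0,
\]
for any two solutions of~\eqref{eq:H} in the norm $\|\cdot\|_{1,[w_A]}$, and for any two solutions of~\eqref{eq:FR} in the norm $\|\cdot\|_{\infty,[v_A]^{-1}}$.
\end{proposition}

\textbf{The existing route.}
The proof in~\cite{DPB} has two stages. The first identifies the one-sided Lipschitz constant with the essential supremum of the log norm of the Jacobian~\cite[Theorem~17]{DPB}. It uses Rademacher's theorem, Clarke's mean value theorem, and Lumer's equality. The second maximizes the log norm over a polytope of matrices~\cite[Lemma~8]{DPB}, with separate arguments for scaling on the left and on the right. One can remove the nonsmooth analysis from the upper bound by the familiar device of writing $\Phi(x)-\Phi(y)=D(x-y)$ with $D$ diagonal. This still leaves the polytope maximization and the lower bound to be proved.

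\textbf{The direct route.}
We go from $y$ to $x$ by steps parallel to vertices of a facet of the unit ball. This reduces the problem, in both directions, to pairs consisting of a facet normal and a vertex of that facet. In both norms, such a pair is a coordinate vector and a sign vector. For each pair, the hypothesis on the slopes gives the exact answer, and it remains to choose the signs. No activation function is differentiated, and no induced matrix norm is used.

The two technical lemmas are stated in Section~\ref{sec:lemmas} and proved in the Appendix. The results on networks are proved in Section~\ref{sec:NN}.

\section{Review of log norms and one-sided Lipschitz maps}

\subsection{Log norms}
The log norms of the two weighted norms have the standard expressions~\cite{DH,Bullo}
\begin{equation}\label{eq:mu}
\mu_{1,[\eta]}(M)=\max_i\frac{(\mzr{M}^\top\eta)_i}{\eta_i},\qquad
\mu_{\infty,[\eta]^{-1}}(M)=\max_i\frac{(\mzr{M}\eta)_i}{\eta_i}.
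\end{equation}
We use them only as abbreviations for the right-hand sides. We also recall the Perron--Frobenius theorem~\cite[Chapter~8]{HJ}: if $M$ is an irreducible Metzler matrix, then $\alpha(M)$ is a simple eigenvalue with positive left and right eigenvectors. These are the \emph{dominant} eigenvectors.

\subsection{Weak pairings}
As in~\cite{DJB,DPB}, each norm is equipped with a compatible weak pairing $\WP{\cdot}{\cdot}\colon\R^n\times\R^n\to\R$ that satisfies Deimling's inequality. All that we need from the axioms is
\begin{equation}\label{eq:pairing}
-\WP{-w}{z}\;\le\;\WP{w}{z}\;\le\;\|z\|\lim_{h\to0^+}\frac{\|z+hw\|-\|z\|}{h}.
\end{equation}
The first inequality follows from subadditivity in the first argument and $\WP{0}{z}=0$. The second is Deimling's inequality. The \emph{one-sided Lipschitz constant} of $f\colon\R^n\to\R^n$ is
\[
\osL(f)=\sup_{x\ne y}\frac{\WP{f(x)-f(y)}{x-y}}{\|x-y\|^2}\in\R\cup\{\infty\}.
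\]

\section{Two results on difference quotients}\label{sec:lemmas}

\subsection{Testing along vertices}
Let $\|\cdot\|$ be the unweighted $\ell_1$ or $\ell_\infty$ norm, and put
\[
\begin{array}{lll}
V=\{\pm e_1,\dots,\pm e_n\}, & P=\{-1,1\}^n & \text{for }\ell_1,\\[2pt]
V=\{-1,1\}^n, & P=\{\pm e_1,\dots,\pm e_n\} & \text{for }\ell_\infty.
\end{array}
\]
The unit ball is the convex hull of $V$, and $\|z\|=\max_{p\in P}p^\top z$. For $f\colon\R^n\to\R^n$, define
\[
L(p,v)=\sup_{x\in\R^n,\ t>0}\frac{p^\top\big(f(x+tv)-f(x)\big)}{t}.
\]

\begin{lemma}[Vertex test]\label{lem:vertex}
Let $f\colon\R^n\to\R^n$ be continuous. In either of these two norms,
\begin{enumerate}
\item\label{it:vertex} $\osL(f)=\max\{L(p,v): p\in P,\ v\in V,\ p^\top v=1\}$;
\item\label{it:flow} if $b=\osL(f)$ is finite, then any two solutions of $\dot x=f(x)$ on $[0,T]$ satisfy $\|x(T)-y(T)\|\le e^{bT}\|x(0)-y(0)\|$.
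\end{enumerate}
\end{lemma}

\subsection{Slope-restricted activations}
Let $d_1\in\R$ and $d_1\le d_2\le\infty$. Following~\cite{DPB}, we write $\phi\in\slope[d_1,d_2]$ if $\phi\colon\R\to\R$ is locally Lipschitz and its difference quotients $(\phi(x)-\phi(y))/(x-y)$ have infimum $d_1$ and supremum $d_2$. Define
\[
\psi(a)=\sup\{sa : s\in\R,\ d_1\le s\le d_2\},\qquad a\in\R .
\]
Thus $\psi(a)=\max\{d_1a,d_2a\}$ when $d_2$ is finite.

\begin{lemma}[Extreme slopes add]\label{lem:add}
If each $\phi_k\in\slope[d_1,d_2]$, then for all $a,\rho\in\R^n$,
\[
\sup_{y\in\R^n,\ t>0}\frac{a^\top\big(\Phi(y+t\rho)-\Phi(y)\big)}{t}=\sum_{k=1}^n\psi(a_k\rho_k).
\]
If the difference quotients of the $\phi_k$ are only known to lie between $d_1$ and $d_2$, then ``$\le$'' holds.
\end{lemma}

\section{Contraction of neural network dynamics}\label{sec:NN}

\subsection{One-sided Lipschitz constants of Hopfield and firing-rate networks}
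The following table lists the four cases, with $\bar d=\max\{|d_1|,|d_2|\}$. In each case, $\osL_\eta$ and $\mu_\eta$ refer to the norm shown.
\[
\begin{array}{c|c|c|c|c|c}
\text{case} & f & \text{norm} & B & A_s & \text{result in \cite{DPB}}\\ \hline
\text{(a)} & \fH & \|\cdot\|_{1,[\eta]} & A^\top & sA & \text{Theorem 18}\\
\text{(b)} & \fFR & \|\cdot\|_{\infty,[\eta]^{-1}} & A & sA & \text{Theorem 21}\\
\text{(c)} & \fH & \|\cdot\|_{\infty,[\eta]^{-1}} & A & \bar dA-(\bar d-s)(I_n\circ A) & \text{Theorem 20}\\
\text{(d)} & \fFR & \|\cdot\|_{1,[\eta]} & A^\top & \bar dA-(\bar d-s)(I_n\circ A) & \text{Theorem 22}
\end{array}
\]

\begin{theorem}[Exact constants and optimal weights]\label{thm:main}
Let each $\phi_i\in\slope[d_1,d_2]$ with $d_2<\infty$. In case \textup{(d)}, assume that $A$ is invertible. Then, in all four cases,
\begin{enumerate}
\item\label{it:formula} for every $\eta\in\R^n_{>0}$,
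\[
\osL_\eta(f)=\max\big\{\mu_\eta(-C+A_{d_1}),\ \mu_\eta(-C+A_{d_2})\big\};
\]
\item\label{it:lp} minimizing $\osL_\eta(f)$ over $\eta$ is equivalent to the problem
\[
\inf_{b\in\R,\ \eta\in\R^n_{>0}} b
\qquad\text{s.t.}\qquad(-C+\mzr{A_s})\eta\le b\eta,\quad s\in\{d_1,d_2\},
\]
with $\mzr{A_s}$ transposed in the $\ell_1$ cases. If the infimum is attained at $(b^\star,\eta^\star)$, then $\osL_{\eta^\star}(f)=b^\star$.
\end{enumerate}
In cases \textup{(a)} and \textup{(b)}, suppose in addition that $\mzr{A}$ is irreducible. Then
\begin{enumerate}\setcounter{enumi}{2}
\item\label{it:scalar} if $C=cI_n$ and $d_1\ge0$,
\[
\min_\eta\osL_\eta(f)=-c+\max\{d_1\alpha(\mzr{A}),\ d_2\alpha(\mzr{A})\},
\]
and the right dominant eigenvector of $\mzr{B}$ is a minimizer;
\item\label{it:zero} if $d_1=0$,
\[
\min_\eta\osL_\eta(f)=\max\{\alpha(-C),\ \alpha(-C+d_2\mzr{A})\}.
\]
For $d_2>0$, the right dominant eigenvector of $-C+d_2\mzr{B}$ is a minimizer. For $d_2=0$, every $\eta$ is.
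\end{enumerate}
If the difference quotients of the $\phi_i$ are only known to lie in $[d_1,d_2]$, or if $A$ is singular in case \textup{(d)}, then~\ref{it:formula} holds with ``$\le$''.
\end{theorem}

In case (a) we have $B=A^\top$, so the minimizers are the left dominant eigenvectors of $\mzr{A}$ and of $-C+d_2\mzr{A}$, as in~\cite{DPB}.

\begin{proof}
For statement~\ref{it:formula}, we may take $\eta=(1,\dots,1)$. To see this, let $R=[\eta]$ for $\ell_1$ and $R=[\eta]^{-1}$ for $\ell_\infty$. The change of variables $x\mapsto Rx$ makes the norm unweighted and replaces $(A,\Phi,u)$ with $(RAR^{-1},\,R\Phi(R^{-1}\cdot),\,Ru)$. It preserves $C$, the difference quotients of the $\phi_i$, the inequalities~\eqref{eq:pairing}, and both sides of~\ref{it:formula}.

Let $p\in P$ and $v\in V$. Lemma~\ref{lem:add}, applied with $(a,\rho,y)=(A^\top p,v,x)$ and with $(a,\rho,y)=(p,Av,Ax+u)$, gives
\begin{equation}\label{eq:L}
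L(p,v)=-p^\top Cv+
\begin{cases}
\sum_k\psi\big((A^\top p)_kv_k\big)&\text{for }\fH,\\[2pt]
\sum_k\psi\big(p_k(Av)_k\big)&\text{for }\fFR.
\end{cases}
\end{equation}
For $\fFR$, we must check that the restriction $y=Ax+u$ does not lower the supremum. In case (d), $y$ ranges over $\R^n$. In case (b), $p=\pm e_i$, so only $y_i$ matters. This coordinate ranges over $\R$ unless row $i$ of $A$ vanishes, and then the nonlinear term is zero on both sides of~\eqref{eq:L}.

Formula~\eqref{eq:L} is unchanged when both $p$ and $v$ are negated. Up to this symmetry, a pair with $p^\top v=1$ consists of some $e_i$ and a sign vector $\sigma$ with $\sigma_i=1$. Namely, $(p,v)=(\sigma,e_i)$ for $\ell_1$ and $(p,v)=(e_i,\sigma)$ for $\ell_\infty$. Substituting,
\begin{equation}\label{eq:signs}
L(p,v)=-c_i+
\begin{cases}
\psi\big(\sum_jB_{ij}\sigma_j\big)&\text{in cases (a), (b)},\\[2pt]
\sum_j\psi(B_{ij}\sigma_j)&\text{in cases (c), (d)}.
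\end{cases}
\end{equation}
Recall that $\psi(a)=\max\{d_1a,d_2a\}$, and put $r_i=\sum_{j\ne i}|B_{ij}|$. Maximizing~\eqref{eq:signs} over the free signs $\sigma_j$, $j\ne i$, gives, respectively,
\begin{equation}\label{eq:rows}
\max_{s\in\{d_1,d_2\}}\big(-c_i+sA_{ii}+|s|\,r_i\big)
\qquad\text{and}\qquad
\max_{s\in\{d_1,d_2\}}\big(-c_i+sA_{ii}+\bar d\,r_i\big).
\end{equation}
The maximum of~\eqref{eq:rows} over $i$ equals $\osL(f)$ by Lemma~\ref{lem:vertex}, and it equals the right-hand side of~\ref{it:formula} by~\eqref{eq:mu}. Under the weaker hypotheses at the end of the theorem, \eqref{eq:L} holds with ``$\le$'', and hence so does~\ref{it:formula}.

For statement~\ref{it:lp}, by~\ref{it:formula} and~\eqref{eq:mu} the constraints say precisely that $\osL_\eta(f)\le b$.

For statements~\ref{it:scalar} and~\ref{it:zero}, we use the classical Collatz--Wielandt argument. Let $M$ be irreducible and Metzler, and put $m_\eta(M)=\max_i(M\eta)_i/\eta_i$. Multiplying $M\eta\le m_\eta(M)\eta$ by the left dominant eigenvector shows that $m_\eta(M)\ge\alpha(M)$. Equality holds when $\eta$ is the right dominant eigenvector. Under the hypotheses of~\ref{it:scalar} and~\ref{it:zero}, formula~\ref{it:formula} becomes, respectively,
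\[
\osL_\eta(f)=-c+\psi\big(m_\eta(\mzr{B})\big),\qquad
\osL_\eta(f)=\max\big\{\alpha(-C),\ m_\eta(-C+d_2\mzr{B})\big\}.
\]
Each expression is nondecreasing in $m_\eta$, the first because $d_1\ge0$. Since transposition preserves $\alpha$, this proves~\ref{it:scalar}, and~\ref{it:zero} for $d_2>0$. For $d_2=0$, the second expression is $\alpha(-C)$ for every $\eta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:preview}]
For the stated weights, $\mu_\eta(A)=\alpha(\mzr{A})$ by~\eqref{eq:mu}. The upper bound in Theorem~\ref{thm:main}, with $d_1=0$ and $d_2=1$, gives $\osL_\eta(f)\le-c$. Now apply Lemma~\ref{lem:vertex}\ref{it:flow} in the variables $Rx$.
\end{proof}

\begin{remark}
Invertibility cannot be dropped in case \textup{(d)}. Take $C=0$, $u=0$, $\eta=(1,1)$, $A=\left[\begin{smallmatrix}1&0\\1&0\end{smallmatrix}\right]$, $\phi_1(t)=\max\{t,0\}$, and $\phi_2(t)=\min\{t,0\}$. Then $\|\fFR(x)-\fFR(y)\|_1=|x_1-y_1|$, so $\osL_\eta(\fFR)\le1$. The right-hand side of Theorem~\ref{thm:main}\ref{it:formula} is $2$.
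\end{remark}

\subsection{Activations with unbounded slope}

\begin{corollary}[Exact constants for unbounded slope]\label{cor:unbounded}
Let each $\phi_i\in\slope[d_1,\infty]$. In cases \textup{(a)} and \textup{(b)},
\begin{enumerate}
\item\label{it:unb1} for every $\eta\in\R^n_{>0}$, we have $\osL_\eta(f)=\mu_\eta(-C+d_1A)$ if $\mu_\eta(A)\le0$, and $\osL_\eta(f)=\infty$ otherwise;
\item\label{it:unb2} if $\mzr{A}$ is irreducible, $\lambda:=\alpha(\mzr{A})\le0$, and $\eta$ is the right dominant eigenvector of $\mzr{B}$, then
\[
-\osL_\eta(f)=\min_i\big(c_i-|d_1|\lambda+(|d_1|-d_1)A_{ii}\big).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
For statement~\ref{it:unb1}, rescale as before. The derivation of~\eqref{eq:signs} did not use $d_2<\infty$, so
\[
\osL_\eta(f)=\max_i\ \sup_{s\ge d_1}\big(-c_i+sA_{ii}+|s|r_i\big).
\]
The function of $s$ in parentheses has slopes $A_{ii}\pm r_i$. If $A_{ii}+r_i\le0$, it is nonincreasing and is largest at $s=d_1$. Otherwise it is unbounded above. The claim follows because $\mu_\eta(A)=\max_i(A_{ii}+r_i)$. For statement~\ref{it:unb2}, the rescaled matrix has the same diagonal as the original one and satisfies $r_i=\lambda-A_{ii}$ for every $i$. Substitute this and $s=d_1$.
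\end{proof}

Since $-|d_1|\lambda\ge0\ge\max\{d_1,0\}\lambda$, the value in~\ref{it:unb2} is at least
\[
\kappa=-\alpha(-C)+\max\{d_1,0\}\lambda+(|d_1|-d_1)\min_iA_{ii}.
\]
This recovers~\cite[Theorem~24]{DPB}, which asserts contraction with rate $\kappa$ when $\lambda<0$ and $\kappa>0$.

\section{Discussion}

Formula~\eqref{eq:signs} explains why the four cases have two different answers. In cases (a) and (b), each test involves a single activation function, so one slope multiplies an entire row of $B$. In cases (c) and (d), each entry of the row has its own activation function, and the slopes can be chosen separately. In case (d), this separate choice is what requires a hypothesis on $A$.

The Jacobian characterization for arbitrary norms in~\cite[Theorem~17]{DPB} is of independent interest. We have bypassed it and do not reprove it, and we have not treated the further models of that paper, such as Lur'e systems. A natural next question is whether the vertex test gives equally explicit formulas in other polyhedral norms.

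\appendices
\section{Proofs of the two lemmas}

\subsection{Proof of Lemma~\ref{lem:vertex}}
\begin{proof}
Call $p\in P$ \emph{active at $z$} if $p^\top z=\|z\|$. The right derivative of a maximum of finitely many differentiable functions is the largest derivative among those attaining the maximum. Hence~\eqref{eq:pairing}, applied to $w$ and to $-w$, gives
\begin{equation}\label{eq:sandwich}
\|z\|\min_{p\text{ active at }z}p^\top w\;\le\;\WP{w}{z}\;\le\;\|z\|\max_{p\text{ active at }z}p^\top w .
\end{equation}

For statement~\ref{it:vertex}, let $b$ be the maximum on its right-hand side. We first prove $\osL(f)\le b$, and may assume $b<\infty$. Let $z=x-y\ne0$, and let $p$ be active at $z$. Since the unit ball is the convex hull of $V$, we can write
\[
z=\sum_kt_kv_k,\qquad v_k\in V,\quad t_k>0,\quad\sum_kt_k=\|z\|.
\]
From $p^\top v_k\le1$ and $p^\top z=\sum_kt_k$ we get $p^\top v_k=1$ for every $k$. Go from $y$ to $x$ by the steps $t_kv_k$. The $k$th increment of $p^\top f$ is at most $bt_k$, so
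\begin{equation}\label{eq:telescope}
p^\top\big(f(x)-f(y)\big)\le b\|x-y\|\qquad\text{for every $p$ active at }x-y.
\end{equation}
By~\eqref{eq:sandwich}, $\osL(f)\le b$.

Conversely, assume $\osL(f)<\infty$, and let $p\in P$ and $v\in V$ satisfy $p^\top v=1$. For $t,\varepsilon>0$, put $z=t(v+\varepsilon p)\neq0$. Every other $q\in P$ has $q^\top v\le p^\top v$ and $q^\top p<p^\top p$, so $p$ is the only active vector at $z$. By~\eqref{eq:sandwich}, for every $x$,
\[
p^\top\big(f(x+z)-f(x)\big)\le\osL(f)\,\|z\|.
\]
Letting $\varepsilon\to0$ and using the continuity of $f$ gives $L(p,v)\le\osL(f)$.

For statement~\ref{it:flow}, let $z(t)=x(t)-y(t)$. The right derivative of $\|z(t)\|$ is $p^\top\dot z(t)$ for some $p$ active at $z(t)$. This is at most $b\|z(t)\|$ by~\eqref{eq:telescope}, which holds trivially when $x=y$. Thus the continuous function $e^{-bt}\|z(t)\|$ has nonpositive right derivative and is nonincreasing.
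\end{proof}

\subsection{Proof of Lemma~\ref{lem:add}}
\begin{proof}
The quotient in the lemma is the sum of the terms
\[
g_k(y_k,t)=a_k\,\frac{\phi_k(y_k+t\rho_k)-\phi_k(y_k)}{t}.
\]
If $\rho_k=0$, then $g_k=0$. Otherwise, the values of $g_k$ are exactly the difference quotients of $\phi_k$ multiplied by $a_k\rho_k$. Hence $g_k\le\psi(a_k\rho_k)$, which proves ``$\le$''. Moreover, $\sup g_k=\psi(a_k\rho_k)$ when $\phi_k\in\slope[d_1,d_2]$.

It remains to approach these $n$ suprema with a common step $t$. We subdivide, as in the usual proof of Fekete's subadditive lemma. Given reals $\gamma_k<\psi(a_k\rho_k)$, choose $y_k$ and $t_k>0$ with $g_k(y_k,t_k)>\gamma_k$. By continuity we may take each $t_k$ rational, so that $t_k=N_kt$ for a common $t>0$ and positive integers $N_k$. Telescoping gives
\[
g_k(y_k,t_k)=\frac1{N_k}\sum_{l=0}^{N_k-1}g_k(y_k+lt\rho_k,\,t).
\]
Some term of this average exceeds $\gamma_k$, say $g_k(y'_k,t)$. At $(y',t)$, the quotient in the lemma therefore exceeds $\sum_k\gamma_k$.
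\end{proof}

\end{document}
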